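# SCALARIZATION FOR SETS AND KY FAN MINIMAX INEQUALITY IN THE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ky Fan minimax inequality when the two variables are chosen alternately $T$ times and the values of a set-valued map in $\mathbb R^m$ are averaged. Consider a continuous scalarizing function which is monotone for the set-relation of type (3) or (5). We prove that it satisfies the inequality as $T\to\infty$, for all continuous naturally quasi cone-concave maps with compact convex values, if and only if its zero sublevel set is convex or has a convex complement. For uniformly bounded, compact-valued, cone-semicontinuous and naturally quasi cone-concave maps, we also prove an inequality between the sets themselves, with an error of the optimal order $\sqrt{m/T}$.

2020 *Mathematics Subject Classification.* 49J53, 49J35, 90C29, 91A20.

*Key words and phrases.* Ky Fan minimax inequality, set-relation, nonlinear scalarization, Minkowski mean, weak approachability.

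## 1. Introduction

The minimax inequality of Fan [4] passes from $f(x,x)\le0$ for all $x$ to a point $\bar x$ with $f(\bar x,y)\le 0$ for all $y$. Georgiev and Tanaka [5] extend it to set-valued maps $F$ whose values are ordered by a cone $C$. Kuwano, Tanaka and Yamada [8] obtain four such extensions from the unified scalarizing functions of [7]. Two of them have weak conclusions and hold for naturally quasi $C$-concave maps. The other two have the strong conclusions $F(\bar x,y)\subset -C$ and $F(\bar x,y)\cap(-C)\ne\emptyset$, but they need proper quasi $C$-concavity, which even linear maps may lack. Indeed, for $C=\mathbb R^2_+$ the map $(y-x,\,x-y)$ on $[0,1]^2$ admits no such $\bar x$. The aim of this paper is to find what survives without proper quasi concavity, and for which scalarizations.

In the example, the rule $x_t=y_{t-1}$ makes the average of the values tend to zero. This suggests replacing $\inf_x\sup_y\varphi(F(x,y))$, where $\varphi$ is a scalarizing function, by

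$$v_T(\varphi,F):=\inf_{x_1}\sup_{y_1}\cdots\inf_{x_T}\sup_{y_T}\ \varphi\Big(\frac1T\sum_{t=1}^TF(x_t,y_t)\Big).\tag{1.1}$$

Our main result, Theorem 4.5, concerns any continuous $\varphi$ on the compact convex subsets of $\mathbb R^m$ which is monotone for the set-relation of type (3) or (5). It states that the implication

$$\varphi(F(x,x))\le0\ \text{ for all }x\quad\Longrightarrow\quad\limsup_{T\to\infty}v_T(\varphi,F)\le0$$

holds for all continuous $F$ with compact convex values that are naturally quasi $C$-concave in $y$ if and only if one of the families $\{\varphi\le0\}$ and $\{\varphi>0\}$ is convex. If $\varphi$ also has the translation property of the functions in [7], this means that $\varphi$ is convex or concave. Thus the two patterns behind the inf-type and sup-type functions of [7] are the only possible ones. In particular, we decide the question for all twelve unified functions and all compact reference sets.

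Averages of vector payoffs go back to Blackwell [1], and set-valued payoffs are treated by Mannor, Perchet and Stoltz [9]. Choosing each move by a fixed point argument is familiar from forecasting; see [18] and the survey [12], which uses Fan's inequality for this purpose. Our sufficiency proof combines these ideas with chained exponential weights as in [2]. The main novelty is the necessity.

Spinat [15] and Vieille [17] study nonconvex targets in a fixed game, whereas we ask for targets that work in every game. Particular unattainable targets appear in [10, 11], from which we take the idea of an opponent who changes his action only once. A comparable dichotomy for smooth Hamiltonians is due to Roos [13], who also treats lines first and saddle points second. Our argument assumes no smoothness.

The paper is arranged as follows. Section 2 collects the notions for sets and set-valued maps. Section 3 studies scalarizing functions and finds an obstruction in every continuous function that is neither convex nor concave. Section 4 proves the inequalities, the characterization, and the optimality of the error.

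## 2. Mathematical preliminaries

Throughout, $X$ denotes a nonempty compact convex subset of a Hausdorff topological vector space. Let $C$ be a pointed closed convex cone in $Y=\mathbb R^m$ with nonempty interior, and fix $k\in\operatorname{int}C$. We write $a\le_Cb$ for $b-a\in C$, and give $Y$ the norm whose unit ball is the order interval $[-k,k]$.

Let $\mathcal K$ be the family of nonempty compact subsets of $Y$, with the Hausdorff metric $d_H$, and let $\mathcal K_c$ consist of its convex members. Convexity of subfamilies of $\mathcal K_c$, and convexity or concavity of functions on $\mathcal K_c$, refer to the Minkowski combinations $\lambda A+(1-\lambda)B$. The convex hull of $A$ is denoted by $\operatorname{co}A$.

**Definition 2.1** ([6])**.** For $A,B\in\mathcal K$, the relation $A\le_C^{(i)}B$ means that $a\le_Cb$ holds with the following quantifiers over $a\in A$ and $b\in B$:

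$$(1)\ \forall a\,\forall b,\quad(2)\ \exists a\,\forall b,\quad(3)\ \forall b\,\exists a,\quad(4)\ \exists b\,\forall a,\quad(5)\ \forall a\,\exists b,\quad(6)\ \exists a\,\exists b.$$

The letter $j$ always stands for $3$ or $5$. The relation $\le_C^{(j)}$ is reflexive and transitive, and

$$d_H(A,B)\le\varepsilon\quad\text{implies}\quad A\le_C^{(j)}B+\varepsilon k.\tag{2.1}$$

**Definition 2.2** ([7])**.** A map $G:X\to\mathcal K$ is *type $(j)$ naturally quasi $C$-concave* if for all $y,y'\in X$ and $\lambda\in(0,1)$ some $\mu\in[0,1]$ satisfies

$$\mu G(y)+(1-\mu)G(y')\le_C^{(j)}G(\lambda y+(1-\lambda)y').$$

It is *properly* quasi $C$-concave if $\mu$ can always be taken in $\{0,1\}$.

**Definition 2.3** (see [8])**.** A map $G:X\to\mathcal K$ is *$C$-lower continuous* if, whenever $G(x)$ meets an open set $W$, the set $G(x')$ meets $W+C$ for all $x'$ near $x$. It is *$C$-upper continuous* if, whenever $G(x)$ lies in an open set $W$, we have $G(x')\subset W+C$ for all $x'$ near $x$.

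A $d_H$-continuous map has both properties. Next, put

$$U:=\{u\in Y^*\mid \langle u,c\rangle\ge0\text{ for all }c\in C,\ \langle u,k\rangle=1\}.$$

This set lies in the dual unit ball. For $A\in\mathcal K$ and $u\in U$, let

$$\sigma_A(u):=\min_{a\in A}\langle u,a\rangle\ \text{ if }j=3,\qquad\sigma_A(u):=\max_{a\in A}\langle u,a\rangle\ \text{ if }j=5.$$

**Proposition 2.4.** *Let $A,B\in\mathcal K$ and $G:X\to\mathcal K$.*

(1) *The map $A\mapsto\sigma_A$ is additive and positively homogeneous, $\sigma_{\operatorname{co}A}=\sigma_A$, and $\sigma_{A+tk}=\sigma_A+t$. If $A\subset[-Rk,Rk]$, then $\sigma_A$ is $R$-Lipschitz.*

(2) *If $A\le_C^{(j)}B$, then $\sigma_A\le\sigma_B$. The converse holds for $A,B\in\mathcal K_c$.*

(3) *If $G$ is $C$-upper continuous $(j=3)$ or $C$-lower continuous $(j=5)$, then $x\mapsto\sigma_{G(x)}(u)$ is lower semicontinuous for every $u\in U$.*

*Proof.* Statement (1) and the first half of (2) are immediate. For the converse in (2), separate a point from the closed convex set $A+C$ if $j=3$, or from $B-C$ if $j=5$. For (3), apply Definition 2.3 to $W=\{z\mid\langle u,z\rangle>\alpha\}$, which satisfies $W+C=W$. □

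**Proposition 2.5.** *Let $G:X\to\mathcal K_c$ be continuous and type $(j)$ naturally quasi $C$-concave. For any $y_1,\dots,y_T\in X$ there is $y\in X$ with $\frac1T\sum_tG(y_t)\le_C^{(j)}G(y)$.*

*Proof.* Fix $y',y''\in X$ and $\mu_0\in[0,1]$. For $\lambda\in[0,1]$ let

$$Q(\lambda):=\{\mu\in[0,1]\mid\mu\sigma_{G(y')}+(1-\mu)\sigma_{G(y'')}\le\sigma_{G(\lambda y'+(1-\lambda)y'')}\}.$$

These sets are nonempty intervals, $Q$ has a closed graph, $0\in Q(0)$ and $1\in Q(1)$. Consider the set of $\lambda$ for which $Q(\lambda)$ meets $[0,\mu_0]$, and the set for which it meets $[\mu_0,1]$. They are closed, nonempty, and cover $[0,1]$. At a common point we have $\mu_0\in Q(\lambda)$. The assertion follows by induction on $T$ and Proposition 2.4. □

We read (1.1) as a game of $T$ rounds. In round $t$ the first player chooses $x_t\in X$, and then the second player chooses $y_t\in X$; both know all earlier moves. The outcome is

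$$M_T:=\frac1T\sum_{t=1}^TF(x_t,y_t).$$

If the first player can force $\varphi(M_T)\le a$, then $v_T(\varphi,F)\le a$. If the second player can force $\varphi(M_T)\ge a$, then $v_T(\varphi,F)\ge a$.

## 3. Scalarizing functions for sets

**Definition 3.1.** A function $\varphi:\mathcal K_c\to\mathbb R$ is *type $(j)$ monotone* if $A\le_C^{(j)}B$ implies $\varphi(A)\le\varphi(B)$. It is *translative* if $\varphi(A+tk)=\varphi(A)+t$ for all $A$ and $t\in\mathbb R$. We put

$$\mathcal N(\varphi):=\{A\in\mathcal K_c\mid\varphi(A)\le0\},\qquad\mathcal P(\varphi):=\{A\in\mathcal K_c\mid\varphi(A)>0\}.$$

By (2.1), a monotone translative function is $1$-Lipschitz.

**Proposition 3.2.** *Let $\varphi:\mathcal K_c\to\mathbb R$.*

(1) *Suppose that $\varphi$ is translative. Then $\varphi$ is convex if and only if $\mathcal N(\varphi)$ is convex, and concave if and only if $\mathcal P(\varphi)$ is convex.*

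(2) *Suppose that $\varphi$ is continuous and type $(j)$ monotone, and that $\mathcal N(\varphi)$ and $\mathcal P(\varphi)$ are nonempty. Then $\hat\varphi(A):=\min\{t\mid\varphi(A-tk)\le0\}$ defines a type $(j)$ monotone translative function with $\mathcal N(\hat\varphi)=\mathcal N(\varphi)$.*

*Proof.* For (1), take convex combinations of the sets $A-\varphi(A)k\in\mathcal N(\varphi)$, or of the sets $A-(\varphi(A)-\varepsilon)k\in\mathcal P(\varphi)$ with $\varepsilon>0$.

For (2), any $A,B\in\mathcal K_c$ satisfy $A-tk\le_C^{(j)}B\le_C^{(j)}A+tk$ for large $t$. Hence $\{t\mid\varphi(A-tk)\le0\}$ is an interval $[t_0,\infty)$ with $t_0\in\mathbb R$, and the assertions follow. □

For a reference set $V\in\mathcal K$ and $i=1,\dots,6$, the unified scalarizing functions of [7] are

$$I^{(i)}_{k,V}(A):=\inf\{t\mid A\le_C^{(i)}V+tk\},\qquad S^{(i)}_{k,V}(A):=\sup\{t\mid V+tk\le_C^{(i)}A\}.$$

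On $\mathcal K_c$ they are finite and translative. By Definition 2.1, the functions $I^{(i)}_{k,V}$ with $i=1,4,5$ and $S^{(i)}_{k,V}$ with $i=4,5,6$ are type (5) monotone. The other six are type (3) monotone.

**Proposition 3.3.** *Let $V\in\mathcal K$.*

(1) *$I^{(i)}_{k,V}$ is convex for $i=1,2,3$. For $i=4,5,6$ it is convex if $V-C$ is convex, and otherwise it is neither convex nor concave.*

(2) *$S^{(i)}_{k,V}$ is concave for $i=1,4,5$. For $i=2,3,6$ it is concave if $V+C$ is convex, and otherwise it is neither convex nor concave.*

*Proof.* Let $L:=\bigcap_{v\in V}(v-C)$. For $i=1,\dots,6$, the inequality $I^{(i)}_{k,V}(A)\le0$ means, respectively,

$$A\subset L,\qquad A\cap L\neq\emptyset,\qquad V\subset A+C,$$
$$A\subset v-C\text{ for some }v\in V-C,\qquad A\subset V-C,\qquad A\cap(V-C)\ne\emptyset.$$

The first three conditions are preserved by convex combinations. So are the last three when $V-C$ is convex.

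Suppose that $V-C$ is not convex, so that $m\ge2$. For $A=\{z\}$, each of the last three conditions says $z\in V-C$. The complement of $V-C$ is not convex either. Otherwise $V-C$ would contain a half-space, whereas it lies in a translate of the pointed cone $-C$. Now (1) follows from Proposition 3.2.

Statement (2) follows from $S^{(i)}_{k,V}(A)=-I^{(i')}_{k,-V}(-A)$, where $i\mapsto i'$ exchanges $2$ with $4$ and $3$ with $5$, and fixes $1$ and $6$. □

Next, we construct a smooth substitute for the maximum over $U$, following the chaining idea of [2].

**Proposition 3.4.** *Let $T\in\mathbb N$, $R,\delta>0$ and $K:=4R\sqrt{mT\log3}$. There are a finite $\delta$-net $E\subset U$ and a smooth function $\Psi:\mathbb R^E\to\mathbb R$ with the following properties:*

(1) *$\nabla\Psi(h)$ is a probability vector for every $h$,*

(2) *$\max_Eh\le\Psi(h)$ for every $h$, and $\Psi(0)\le K$,*

(3) *$\Psi(h+e)\le\Psi(h)+\langle\nabla\Psi(h),e\rangle+K/T$ whenever $e$ is $2R$-Lipschitz on $E$.*

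*Proof.* By the usual volume estimate, a subset of $Y^*$ of diameter at most $d$ splits into at most $9^m$ nonempty parts of diameter at most $d/2$. Starting from $U$ at level $0$, we obtain nested partitions whose cells at level $i$ have diameter at most $2^{1-i}$. Stop at a level $n$ with $2^{1-n}\le\delta$. Let $E$ consist of one point $u_a$ from each cell $a$ of level $n$.

Put $L:=m\log9$, $\rho_i:=4R\,2^{-i}$ and $\eta_i:=\sqrt{8L/T}/\rho_i$. Then

$$\sum_{i\ge0}\frac L{\eta_i}=K,\qquad\sum_{i\ge0}\frac{\eta_i\rho_i^2}8=\frac KT.$$

For a cell $a$ of level $n$, let $\Psi_a(h):=h(u_a)$. For a cell $a$ of level $i<n$, let

$$\Psi_a(h):=\frac1{\eta_i}\log\sum_b\exp(\eta_i\Psi_b(h)),$$

where $b$ runs over the parts of $a$. Then $\nabla\Psi_a=\sum_b\pi_b\nabla\Psi_b$, with probabilities $\pi_b$ proportional to $\exp(\eta_i\Psi_b(h))$. Hence $\nabla\Psi_a(h)$ is a probability vector supported in $a$. The function $\Psi$ of the cell at level $0$ satisfies (1) and (2).

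For (3), let $s_i:=\sum_{i\le l<n}\eta_l\rho_l^2/8$. We show by downward induction that, at level $i$,

$$\Psi_a(h+e)\le\Psi_a(h)+\langle\nabla\Psi_a(h),e\rangle+s_i.$$

This is clear for $i=n$. For $i<n$, the numbers $\xi_b:=\langle\nabla\Psi_b(h),e\rangle$ are averages of values of $e$ in $a$, so they lie in an interval of length $\rho_i$. The induction hypothesis and Hoeffding's lemma (see [3]) give

$$\Psi_a(h+e)-\Psi_a(h)\le s_{i+1}+\frac1{\eta_i}\log\sum_b\pi_b\exp(\eta_i\xi_b)\le s_{i+1}+\sum_b\pi_b\xi_b+\frac{\eta_i\rho_i^2}8.$$

This completes the induction. □

The rest of this section prepares the necessity part of the main theorem. Let $\Omega\subset\mathbb R^n$ be open and convex, let $g:\Omega\to\mathbb R$ be continuous, and put

$$\operatorname{hyp}g:=\{(w,h)\in\Omega\times\mathbb R\mid h\le g(w)\}.$$

We write $\Delta_r$ for the simplex of probability vectors $x=(x^0,\dots,x^r)$.

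**Definition 3.5.** A *trap* for $g$ consists of a compact segment $J\subset\Omega\times\mathbb R$, points $z_1,\dots,z_r\in\Omega\times\mathbb R$ with $r\in\{1,2\}$, a continuous map $\beta:\Delta_r\to J$, and a number $\lambda\in(0,1)$, such that

(T1) $x^0\beta(x)+\sum_{i=1}^rx^iz_i\in\operatorname{hyp}g$ for all $x\in\Delta_r$,

(T2) for each $z\in J$, at least one of the sets $\lambda z+(1-\lambda)J$ and $\{\lambda z+(1-\lambda)z_i\}$, $1\le i\le r$, is disjoint from $\operatorname{hyp}g$.

Adding an affine function to $g$ transforms $\operatorname{hyp}g$ by an affine bijection of $\Omega\times\mathbb R$. It therefore does not affect the existence of a trap. By a *chord* we mean a nonempty intersection of $\Omega$ with a line.

**Lemma 3.6.** *If $g$ has no trap, then on each chord $g$ is convex or concave.*

*Proof.* Suppose that $g$ is neither on some chord, which we identify with an interval. Then some piecewise affine interpolant of $g$ is neither convex nor concave. It has a concave corner $w_1$ and a convex corner $w_2$ with no corner between them. After reversing the orientation if necessary, $w_1<w_2$.

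Let $w_0$ be the node before $w_1$ and $w_3$ the node after $w_2$. Let $\ell$ be the affine function that agrees with $g$ at $w_1$ and $w_2$. Then $g(w_0)<\ell(w_0)$ and $g(w_3)>\ell(w_3)$. Subtracting $\ell(w)+\varepsilon(w-w_1)$ with a small $\varepsilon>0$, and moving the origin to $w_0$, we may assume that

$$g(0)<0,\qquad g(w_1)=0,\qquad g(w_2)<0,\qquad g(w_3)>0.$$

Let $p\le w_1$ be the first positive zero of $g$. The minimum $\rho$ of $g(w)/w$ on $[p,w_3]$ is negative, and it is attained at some $q\in(p,w_3)$. Take $r=1$ and

$$J:=[0,p]\times\{0\},\qquad z_1:=(w_3,\rho w_3),$$

and define $\lambda$ by $q=\lambda p+(1-\lambda)w_3$. For $x=(1-s,s)$ let

$$\beta(x):=\Big(\frac{p-sw_3}{1-s},\,0\Big)\ \text{ if }sw_3\le p,\qquad\beta(x):=(0,0)\ \text{ otherwise}.$$

This is a continuous map into $J$. The point in (T1) is $(\max\{p,sw_3\},\,\rho sw_3)$. It lies in $\operatorname{hyp}g$, because $g(p)=0$ and $g(w)\ge\rho w$ on $[p,w_3]$.

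To verify (T2), let $z=(\zeta,0)\in J$. If $\zeta<p$, then $\lambda z+(1-\lambda)J\subset[0,p)\times\{0\}$, which misses $\operatorname{hyp}g$. If $\zeta=p$, then

$$\lambda z+(1-\lambda)z_1=(q,\ \rho(q-\lambda p)),$$

and $\rho(q-\lambda p)>\rho q=g(q)$. Thus $g$ has a trap, a contradiction. □

This lemma does not exclude indefinite quadratic forms, so a second kind of trap is needed. Suppose that $g$ has no trap. Call a chord *positive* if $g$ is convex and not affine on it, and *negative* if $g$ is concave and not affine on it. Call $P\in\Omega$ a *peak* if, on some chord through $P$, the function $g$ minus an affine function has a strict maximum at $P$. Such a chord is negative. We shall use two facts.

(a) If the chord through $P$ with direction $u$ is positive (negative), then so is the chord through $P'$ with direction $u'$ for all $(P',u')$ near $(P,u)$. Indeed, a strict three-point inequality persists, and Lemma 3.6 applies.

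(b) If $g$ is concave on a chord and not affine on an open subinterval, then this subinterval contains a peak. Indeed, it contains points $w<w'$ with $g'_+(w)>g'_-(w')$. For all but countably many slopes $s$ between these numbers, $g(t)-st$ has a unique maximizer on the chord, and it lies in $(w,w')$.

**Lemma 3.7.** *If $g$ has no trap, then no peak lies on a positive chord.*

*Proof.* Suppose that the origin is a peak along a chord with direction $v$, and that the chord through it with direction $u$ is positive. Let $\Pi$ be the plane spanned by $u$ and $v$. By Lemma 3.6, the finite limit

$$G(z):=\lim_{\tau\downarrow0}\frac{g(\tau z)-g(0)}\tau$$

exists for every $z\in\Pi$.

We first show that $G$ is linear. Let $u'\in\Pi$ be close to $u$. By (a), $G$ is convex on every line in $\Pi$ parallel to $u'$. For $t>0$ we have $G(su'+tz)=tG(z+(s/t)u')$, which is the perspective of a convex function. Hence $G$ is convex on both open half-planes bounded by $\mathbb Ru'$. Using two nonparallel choices of $u'$, we see that $G$ is locally convex on $\Pi\setminus\{0\}$. The same argument with $v$ shows that it is locally concave there. Since $\Pi\setminus\{0\}$ is connected and $G$ is positively homogeneous, $G$ is linear.

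After subtracting an affine function, we may assume that $g(0)=0$ and $G=0$. Then $g(tv)<0$ for $t\ne0$. Moreover, $g\ge0$ on every positive chord in $\Pi$ through the origin, and by (a) these include all directions near $u$. Rescale $u$ and $v$, and write $(s,t)$ for $su+tv$, so that $[-1,1]^2\subset\Omega$ and

$$g(s,t)\ge0\ \text{ if }|t|\le|s|\le1,\qquad g(0,t)<0\ \text{ if }0<|t|\le1.$$

We construct a trap at height $h=0$ and omit this coordinate. Take $r=2$, $\lambda=1/2$, and

$$J:=\{-1\}\times[-1,1],\qquad z_1:=(1,1),\qquad z_2:=(1,-1),$$
$$\beta(x):=\Big(-1,\ \frac{x^2-x^1}{\max\{x^0,1-x^0\}}\Big).$$

The point $(s,t)$ in (T1) has $s=1-2x^0$. If $x^0\ge1/2$, then $t=0$. Otherwise $t=s(x^1-x^2)/(1-x^0)$. In both cases $|t|\le|s|$, so (T1) holds.

For $z=(-1,\zeta)\in J$, the two points in (T2) are $(0,(\zeta+1)/2)$ and $(0,(\zeta-1)/2)$. At least one of them is not the origin, and $g$ is negative there. Thus (T2) holds, a contradiction. □

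**Theorem 3.8.** *Every continuous function on an open convex subset of $\mathbb R^n$ which is neither convex nor concave has a trap.*

*Proof.* Suppose that such a function $g$ has no trap. By Lemma 3.6, it has both positive and negative chords. Let $\Sigma$ be the set of peaks and $H$ its affine hull. By (a) and (b), every chord parallel and close to a given negative chord meets $\Sigma$. Hence $\dim H\ge n-1$.

Put $O:=\Omega\setminus\operatorname{cl}\Sigma$. By (a) and Lemma 3.7, every positive chord lies in $O$. By (b), if $g$ is concave on a chord, it is affine on the part of that chord inside any open ball $N\subset O$. Together with Lemma 3.6, this shows that $g$ is convex on every such ball.

Let $Q\in O$ be a point such that $\Sigma\cup\{Q\}$ affinely spans $\mathbb R^n$. We claim that $g$ is affine near $Q$. Take a ball $N\subset O$ centered at $Q$ and an affine function $\ell$ with $\ell\le g$ on $N$ and $\ell(Q)=g(Q)$. For $P\in\Sigma$, Lemma 3.7 shows that $g$ is concave on the chord through $P$ and $Q$. It is therefore affine on the part of that chord inside $N$, and so it equals $\ell$ there. Thus the convex set $\{w\in N\mid g(w)\le\ell(w)\}$ contains diameters of $N$ whose directions span $\mathbb R^n$. It is a neighborhood of $Q$, which proves the claim.

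If $H=\mathbb R^n$, then $g$ is locally affine on $O$. It is then affine on a positive chord, which is impossible. If $H$ is a hyperplane, the claim applies at every point of $\Omega\setminus H$, so $g$ is affine on each side of $H$. By continuity, $g$ is the maximum or the minimum of two affine functions. Hence it is convex or concave, again a contradiction. □

## 4. Set-valued Ky Fan minimax inequality in the mean

We use the scalar inequality in the following form.

**Theorem 4.1** ([4, 16])**.** *Let $f:X\times X\to\mathbb R$ be lower semicontinuous in the first variable and quasi concave in the second, with $f(x,x)\le0$ for all $x$. Then some $\bar x\in X$ satisfies $f(\bar x,y)\le0$ for all $y\in X$.*

We first compare the mean $M_T$ directly with the diagonal values.

**Theorem 4.2.** *Let $j\in\{3,5\}$, $R>0$, $T\in\mathbb N$ and $\varepsilon_T:=11R\sqrt{m/T}$. Suppose that $F:X\times X\to\mathcal K$ has the following properties:*

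(1) *$F(x,y)\subset[-Rk,Rk]$ for all $x,y\in X$,*

(2) *each $F(\cdot,y)$ is $C$-upper continuous if $j=3$, and $C$-lower continuous if $j=5$,*

(3) *each $F(x,\cdot)$ is type $(j)$ naturally quasi $C$-concave.*

*Then the first player has a strategy such that every play satisfies*

$$M_T\le_C^{(j)}D+\varepsilon_Tk$$

*for some finite convex combination $D$ of the sets $\operatorname{co}F(x,x)$, $x\in X$.*

*Proof.* Take $E$, $\Psi$ and $K$ from Proposition 3.4 with $\delta=\frac18\sqrt{m/T}$. We restrict the functions $\sigma_A$ to $E$. Let $\mathcal D\subset\mathbb R^E$ be the closed convex hull of $\{\sigma_{F(x,x)}\mid x\in X\}$. It is compact, and its elements are $R$-Lipschitz. After $t$ rounds put

$$h_t:=\sum_{s=1}^t\sigma_{F(x_s,y_s)},\qquad\Phi_t:=\min_{d\in\mathcal D}\Psi(h_t-td).$$

Choose a minimizer $d_t$ and let $\nu_t:=\nabla\Psi(h_t-td_t)$. For $t\ge1$, the first-order condition gives

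$$\langle\nu_t,d\rangle\le\langle\nu_t,d_t\rangle\quad\text{for all }d\in\mathcal D.\tag{4.1}$$

For $t=0$ every $d$ is a minimizer, and we choose $d_0$ so that (4.1) holds.

Consider $f_t(x,y):=\langle\nu_t,\sigma_{F(x,y)}-d_t\rangle$. Since $\nu_t\ge0$, Proposition 2.4 shows that $f_t$ is lower semicontinuous in $x$. By condition (3), its value at $\lambda y+(1-\lambda)y'$ is at least a convex combination of its values at $y$ and $y'$. Hence it is quasi concave in $y$. By (4.1), $f_t(x,x)\le0$.

Theorem 4.1 now provides $x_{t+1}$ with $f_t(x_{t+1},\cdot)\le0$, and the first player chooses this point. Whatever $y_{t+1}$ is, the function $e:=\sigma_{F(x_{t+1},y_{t+1})}-d_t$ is $2R$-Lipschitz and satisfies $\langle\nu_t,e\rangle\le0$. Therefore

$$\Phi_{t+1}\le\Psi(h_t-td_t+e)\le\Phi_t+K/T.$$

Since $\Phi_0\le K$, we obtain $\Phi_T\le2K$. Writing $\kappa:=R\sqrt{m/T}$, we conclude that

$$\sigma_{M_T}\le d_T+2K/T\le d_T+8.5\,\kappa\quad\text{on }E.$$

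Choose $D$ as in the statement with $d_T\le\sigma_D+\kappa/4$ on $E$. Passing from $E$ to $U$ costs at most $2R\delta=\kappa/4$. By Proposition 2.4,

$$\operatorname{co}M_T\le_C^{(j)}D+9\kappa k.$$

By the Shapley–Folkman lemma (see [14]), each point of $\operatorname{co}M_T$ is an average of points $a_t\in\operatorname{co}F(x_t,y_t)$, at most $m$ of which lie outside $F(x_t,y_t)$. Hence

$$d_H(M_T,\operatorname{co}M_T)\le2R\min\{m,T\}/T\le2\kappa,$$

and (2.1) completes the proof. □

In particular, the conclusions of [8, Theorems 4.3 and 4.4] hold in the mean without proper quasi concavity.

**Corollary 4.3.** *Let $F$ satisfy the assumptions of Theorem 4.2.*

(1) *If $j=5$ and $F(x,x)\subset-C$ for all $x$, the first player can force $M_T\subset\varepsilon_Tk-C$.*

(2) *If $j=3$ and $F(x,x)\cap(-C)\ne\emptyset$ for all $x$, the first player can force $M_T\cap(\varepsilon_Tk-C)\neq\emptyset$.*

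*Proof.* The set $D$ lies in $-C$ in the first case and meets $-C$ in the second. □

We now turn to the characterization.

**Definition 4.4.** Fix $j\in\{3,5\}$. A map $F:X\times X\to\mathcal K_c$ is *admissible* if it is $d_H$-continuous and each $F(x,\cdot)$ is type $(j)$ naturally quasi $C$-concave. Consider all $X$ and all admissible $F$ such that

$$\varphi(F(x,x))\le0\quad\text{for every }x\in X.\tag{4.2}$$

The function $\varphi$ has the *Fan property* if all these maps satisfy $v_1(\varphi,F)\le0$. It has the *Fan property in the mean* if they all satisfy $\limsup_{T\to\infty}v_T(\varphi,F)\le0$.

**Theorem 4.5.** *Let $j\in\{3,5\}$, and let $\varphi:\mathcal K_c\to\mathbb R$ be continuous and type $(j)$ monotone.*

(1) *$\varphi$ has the Fan property if and only if $\mathcal P(\varphi)$ is convex.*

(2) *$\varphi$ has the Fan property in the mean if and only if $\mathcal N(\varphi)$ or $\mathcal P(\varphi)$ is convex.*

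(3) *If neither family is convex, there is an admissible $F$, affine in $y$ and with $X$ a segment or a triangle, which satisfies* (4.2) *and $\liminf_{T\to\infty}v_T(\varphi,F)>0$.*

*Proof.* Write $\mathcal N$ and $\mathcal P$ for the two families. We begin with sufficiency, so let $F$ be admissible and satisfy (4.2).

Suppose that $\mathcal P$ is convex. Let $f(x,y)$ be $1$ if $F(x,y)\in\mathcal P$, and $0$ otherwise. This function is lower semicontinuous and vanishes on the diagonal. It is quasi concave in $y$, by the convexity of $\mathcal P$ and the monotonicity of $\varphi$. Theorem 4.1 gives $\bar x$ with $F(\bar x,y)\in\mathcal N$ for all $y$. By Proposition 2.5, playing $\bar x$ in every round forces $M_T\in\mathcal N$. Thus $v_T(\varphi,F)\le0$ for every $T$.

Suppose that $\mathcal N$ is convex. By compactness, the values of $F$ lie in some $[-Rk,Rk]$. The set $D$ of Theorem 4.2 belongs to $\mathcal N$, and so

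$$\varphi(M_T)\le\varphi(D+\varepsilon_Tk)-\varphi(D).$$

Bounded subfamilies of $\mathcal K_c$ are relatively compact by Blaschke's selection theorem (see [14]), so $\varphi$ is uniformly continuous on them. Hence the right-hand side tends to zero, uniformly over all plays.

Next, we prove necessity in (1). If $\mathcal P$ is not convex, there are $A_0,A_1\in\mathcal P$ and $\theta\in(0,1)$ such that $A_\theta\in\mathcal N$, where $A_t:=(1-t)A_0+tA_1$. On $X=[0,1]$ define

$$F(x,y):=A_{\theta+s(x)(y-x)},\qquad s(x):=\min\Big\{\frac\theta x,\frac{1-\theta}{1-x}\Big\},$$

where a quotient with denominator zero is $+\infty$. This map is admissible and $F(x,x)=A_\theta$. For each $x$, we have $F(x,0)=A_0$ or $F(x,1)=A_1$. Hence $v_1(\varphi,F)\ge\min\{\varphi(A_0),\varphi(A_1)\}>0$.

It remains to prove (3), which also gives necessity in (2). Choose $A_1,A_2\in\mathcal N$ having a convex combination in $\mathcal P$, and $A_3,A_4\in\mathcal P$ having a convex combination in $\mathcal N$. For a probability vector $w=(w_1,\dots,w_4)$ and $h\in\mathbb R$ put

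$$A(w,h):=\sum_{l=1}^4w_lA_l+hk,\qquad g(w):=-\hat\varphi(A(w,0)),$$

with $\hat\varphi$ from Proposition 3.2. Since the sets $A_l$ are convex, the map $A$ preserves convex combinations. The function $g$ is continuous, and

$$\varphi(A(w,h))\le0\quad\text{if and only if}\quad h\le g(w).\tag{4.3}$$

By the choice of the four sets, $g$ is neither concave nor convex on the simplex. By continuity, the same is true on its relative interior $\Omega$, which we regard as an open subset of $\mathbb R^3$. Theorem 3.8 provides a trap. On $X=\Delta_r$ define

$$F(x,y):=A\Big(y^0\beta(x)+\sum_{i=1}^ry^iz_i\Big).$$

This map is continuous and affine in $y$, hence admissible. It satisfies (4.2) by (T1) and (4.3).

Put $J_0:=J$ and $J_i:=\{z_i\}$ for $i\ge1$. By (T2), (4.3) and compactness,

$$\gamma:=\min_{z\in J}\ \max_{0\le i\le r}\ \min_{z'\in J_i}\varphi\big(A(\lambda z+(1-\lambda)z')\big)>0.$$

Let $T$ be large. The second player chooses the vertex $0$ of $\Delta_r$ in the first $n:=\lfloor\lambda T\rfloor$ rounds. He then computes $z:=\frac1n\sum_{t\le n}\beta(x_t)\in J$, takes an index $i$ attaining the above maximum for this $z$, and chooses the vertex $i$ in all remaining rounds. The outcome is

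$$M_T=A\Big(\frac nTz+\Big(1-\frac nT\Big)z'\Big)\quad\text{for some }z'\in J_i.$$

Since $n/T\to\lambda$ and $\varphi\circ A$ is uniformly continuous on compact sets, we obtain $\liminf_{T}v_T(\varphi,F)\ge\gamma$. □

**Corollary 4.6.** *A type $(j)$ monotone translative function $\varphi$ has the Fan property in the mean if and only if it is convex or concave. If it is convex, every admissible $F$ with values in $[-Rk,Rk]$ satisfies*

$$v_T(\varphi,F)\le\max_{x\in X}\varphi(F(x,x))+11R\sqrt{m/T}.\tag{4.4}$$

*For $V\in\mathcal K$, with the types of monotonicity listed in Section 3, the Fan property in the mean holds*

(1) *always for $I^{(i)}_{k,V}$ with $i=1,2,3$ and for $S^{(i)}_{k,V}$ with $i=1,4,5$,*

(2) *for $I^{(i)}_{k,V}$ with $i=4,5,6$ if and only if $V-C$ is convex,*

(3) *for $S^{(i)}_{k,V}$ with $i=2,3,6$ if and only if $V+C$ is convex.*

*Proof.* Inequality (4.4) follows from Theorem 4.2. The rest follows from Theorem 4.5 and Propositions 3.2 and 3.3. □

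For vector payoffs we obtain a characterization in terms of weak approachability.

**Corollary 4.7.** *Let $Z\subset Y$ be nonempty and closed, with $Z-C\subset Z$. The following are equivalent:*

(1) *for every $X$ and every continuous $f:X\times X\to Y$ which is affine in $y$ and has $f(x,x)\in Z$ for all $x$, the first player can force the mean of $T$ payoffs to lie within a distance of $Z$ that tends to zero as $T\to\infty$,*

(2) *$Z$ or $Y\setminus Z$ is convex.*

*Proof.* The function $\varphi(A):=\min_{a\in A}\operatorname{dist}(a,Z)$ is continuous and type (3) monotone. The family $\mathcal N(\varphi)$ is convex if $Z$ is, and $\mathcal P(\varphi)$ is convex if $Y\setminus Z$ is. Thus (2) implies (1). If (2) fails, the sets $A_1,\dots,A_4$ in the proof of Theorem 4.5 can be taken to be singletons. The map constructed there is then single-valued. □

Finally, the order of the error in (4.4), and hence in Theorem 4.2, cannot be improved. The proof embeds the standard lower bound for prediction with expert advice [3], using exponentially many experts.

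**Proposition 4.8.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $C=\mathbb R^m_+$, $k=(1,\dots,1)$ and $j\in\{3,5\}$. There is $V\in\mathcal K_c$ such that, for every sufficiently large $T$, some admissible $F$ with values in $[-2k,2k]$ satisfies*

$$v_T(I^{(j)}_{k,V},F)\ge\max_xI^{(j)}_{k,V}(F(x,x))+c\sqrt{m/T}.$$

*Proof.* There are nonempty sets $B_1,\dots,B_N\subset\{1,\dots,m\}$ with $|B_i\cap B_l|\le|B_i|/2$ for $i\ne l$ and $\log N\ge c_1m$, where $c_1>0$ is absolute. For bounded $m$, two singletons suffice. For large $m$, let $n=\lfloor m/4\rfloor$ and greedily select words of length $n$ over four letters at mutual Hamming distance at least $n/2$. Each word excludes at most $2^n3^{n/2}$ words, so we obtain at least $(2/\sqrt3)^n$ of them. Their graphs are the required sets.

Let $z_i$ be the indicator vector of $B_i$ and $u_i:=z_i/|B_i|\in U$. Then $\langle u_i,z_i\rangle=1$, and $0\le\langle u_i,z_l\rangle\le1/2$ for $l\ne i$. Let $y=(y^1,\dots,y^N)\in X:=[0,1]^N$. If $j=5$, put

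$$G(y):=\{z\in[0,1]^m\mid\langle u_i,z\rangle\le(1+y^i)/2\text{ for all }i\},$$
$$V:=\{z\in[-1,1]^m\mid\langle u_i,z\rangle\le1/2\text{ for all }i\}.$$

If $j=3$, put

$$G(y):=\operatorname{co}\{(y^i/2-1)z_i\mid1\le i\le N\},\qquad V:=G(0).$$

In both cases $G$ is continuous and satisfies Definition 2.2 with $\mu=\lambda$. Moreover,

$$\sigma_{G(y)}(u_i)=\sigma_V(u_i)+y^i/2,\qquad G(y)\le_C^{(j)}V+\tfrac12(\max_iy^i)\,k.\tag{4.5}$$

For $j=5$, the first equality is attained at the point $(1+y^i)z_i/2$.

Let $p(x)$ be the probability vector with entries proportional to $\max\{0,\ x^i-\max_lx^l+1/T\}$, and define

$$F(x,y):=G(y)-\tfrac12\langle p(x),y\rangle k.$$

This map is admissible. Since $\langle p(x),x\rangle\ge\max_ix^i-1/T$, (4.5) gives $I^{(j)}_{k,V}(F(x,x))\le1/(2T)$. It also gives

$$I^{(j)}_{k,V}(M_T)\ge\frac1{2T}\max_i\sum_{t=1}^T\big(y_t^i-\langle p(x_t),y_t\rangle\big).$$

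Replace each supremum in (1.1) by the expectation over an independent uniform $y_t\in\{0,1\}^N$. Whatever $x_t$ is, $\langle p(x_t),y_t\rangle$ has mean $1/2$. Hence

$$v_T(I^{(j)}_{k,V},F)\ge\frac1{2T}\,\mathbb E\max_i\sum_{t=1}^T\big(y^i_t-\tfrac12\big).$$

By the central limit theorem and boundedness of second moments, $4\sqrt T$ times the right-hand side converges to the expected maximum of $N$ independent standard normal variables. This is at least $c_2\sqrt{\log N}$ for an absolute $c_2>0$, and the assertion follows. □

**Remark 4.9.** In Theorem 4.5 (3), the second player uses only moves from earlier rounds, and the lower bound holds for every play. The inequality therefore still fails if the first player may randomize, or may see $y_t$ before choosing $x_t$.

**Remark 4.10.** Natural quasi concavity in Theorem 4.2 cannot be replaced by quasi concavity of each coordinate. For $C=\mathbb R_+^2$, the map $(\max\{y-x,0\},\max\{x-y,0\})$ on $[0,1]^2$ vanishes on the diagonal. Yet the second player can make the sum of its coordinates at least $1/2$ in every round.
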